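# Derivative observations in optimal designs for regression models with smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression on an interval when the error process has exactly $q\ge1$ mean-square derivatives and each of $N$ observations may be a value of the response or of any one of these derivatives. Suppose that the covariance kernel is of Sacks–Ylvisaker type and that the density of the continuous best linear unbiased estimator (BLUE) vanishes nowhere. For the $D$-, $A$- and similar criteria and all large $N$, we prove that every derivative observation outside an $O(1/N)$ neighbourhood of the endpoints wastes a fixed fraction of an observation. If $q=1$ and the boundary weights of the BLUE are nonzero, then for large $N$ every optimal design consists of the two endpoint derivatives and $N-2$ values. This proves, under these conditions, a rule proposed by Dette, Pepelyshev and Zhigljavsky. For integrated Brownian motion of any order, and for second-order autoregressions with real roots, values are optimal in the interior at every sample size, provided that the density has one sign and the boundary data are observed. We also show that the rectangle rule is optimal on periodic Sobolev classes among formulas using derivatives of arbitrary orders.

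## 1. Introduction

Let the response be

$$y(t)=\theta^Tf(t)+\epsilon(t),\qquad t\in[A,B].\tag{1.1}$$

Here $\theta\in\mathbb R^m$ is unknown, the components of $f$ are linearly independent, and $\epsilon$ is a centred process with covariance kernel $K$ and $q\ge1$ mean-square derivatives. An experimenter may take $N$ observations

$$y^{(k_1)}(t_1),\dots,y^{(k_N)}(t_N),\qquad t_i\in[A,B],\quad 0\le k_i\le q,\tag{1.2}$$

and chooses both the sites and the orders. Which derivatives should be observed?

Dette, Pepelyshev and Zhigljavsky (2016) computed the BLUE based on the whole trajectory for many smooth kernels. They found that it needs derivatives only at $A$ and $B$. After comparing three equidistant designs numerically for $q=1$, they proposed the same structure for finite designs: observe $y'(A)$ and $y'(B)$, and spend all other observations on values. This does not follow from the form of the continuous BLUE. A whole trajectory determines its derivatives, whereas finitely many values do not.

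The classical theory fixes the type of data in advance. Sacks and Ylvisaker (1970), Wahba (1971) and Hájek and Kimeldorf (1974) treat designs in which all $q$ derivatives are recorded at every site. Eubank, Smith and Smith (1982), Benhenni and Cambanis (1992) and Ritter (1996) treat values only. The last paper proves that quantile designs are asymptotically optimal in that class. First-order asymptotics cannot decide whether a single observation should be a derivative. For other uses of derivative data see Morris, Mitchell and Ylvisaker (1993) and Hall and Yatchew (2007).

In approximation theory, (1.2) is called Birkhoff information. Best quadrature formulas based on values or on consecutive derivatives are well understood; see Zhensykbaev (1981) and Bojanov and Huang (1990). The closest result we know for nonconsecutive derivatives is due to Bojanov and Nikolov (1990). They compare certain Birkhoff formulas with the same algebraic degree of precision and show that lower orders give smaller errors. We know of no earlier comparison of all designs (1.2) in terms of variance.

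We obtain three results on design.

1. For a class of Markov errors, with the boundary data observed and a BLUE density of one sign, values are optimal in the interior at every sample size. This remains true if each observation comes with the next derivative free of charge (Theorem 3.2).
2. For Sacks–Ylvisaker kernels, any $m$, a nonvanishing density and large $N$, each derivative observation away from the endpoints increases the loss by at least $cN^{-2q-3}$. This order is sharp (Theorem 4.1).
3. If in addition $q=1$ and the boundary weights are nonzero, the proposed rule describes every optimal design for large $N$ (Theorem 4.2).

All three rest on one fact. Projecting a combination of $n$ derivative functionals onto the cone of positive measures gives a measure with at most $n$ atoms.

Section 2 states the assumptions. Section 3 contains the projection theorem and its exact consequences. Section 4 treats general kernels, and Section 5 gives examples. The proofs are in Section 6.

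## 2. The BLUE and designs with derivatives

### 2.1. Assumptions

Put $r=q+1$, let $H^r$ be the Sobolev space of order $r$ on $[A,B]$, and write $K^{(i,j)}$ for the partial derivatives of $K$. We use the following form of the Sacks–Ylvisaker conditions.

**(A1)** The reproducing kernel Hilbert space of $K$ is $H^r$, with an equivalent norm. For $i,j\le q$ the derivatives $K^{(i,j)}$ are continuous. For $i,j\le r$ they exist off the diagonal and extend continuously to each of the two closed triangles. Moreover,
$$\sigma^2(t)=K^{(r,q)}(t-,t)-K^{(r,q)}(t+,t)>0\quad\text{on }[A,B].$$

Each continuous linear functional $e$ on $H^r$ then defines a random variable $e(\epsilon)$. We equip these functionals with the covariance inner product $\langle\cdot,\cdot\rangle$.

**(A2)** There is an $\mathbb R^m$-valued functional
$$\zeta(v)=\int_A^Bz(t)v(t)\,dt+\sum_{j=0}^q\big(z_{j,A}v^{(j)}(A)+z_{j,B}v^{(j)}(B)\big),\tag{2.1}$$
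with continuous $z$, such that $\zeta(K(\cdot,s))=f(s)$ for all $s\in[A,B]$.

The continuous BLUE is $\mathbf C^{-1}\zeta(y)$, and its covariance matrix is $\mathbf C^{-1}$, where $\mathbf C$ is the Gram matrix of $\zeta$. We call $z$ the *density* and $z_{j,A},z_{j,B}$ the *boundary weights*.

Both assumptions hold if $f\in C^{2r}$ and
$$L\epsilon=\sigma\dot W.\tag{2.2}$$
Here $L$ is a monic differential operator of order $r$ with smooth coefficients, $\sigma>0$ is smooth, and $W$ is a Wiener process. The vector $(\epsilon^{(j)}(A))_{j\le q}$ is independent of the increments of $W$ on $[A,B]$ and has a nonsingular covariance matrix. Integration by parts gives
$$z=L^*(\sigma^{-2}Lf),$$
where $L^*$ is the formal adjoint. This class includes all stationary continuous autoregressive processes CAR($r$), in particular the Matérn process with parameter $q+1/2$. It also includes $q$-fold integrated Brownian motion when $A>0$.

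### 2.2. Designs

A *design* $\xi$ is a list of observations (1.2), with repetitions allowed. An observation is a *value* if $k_i=0$ and a *derivative observation* otherwise.

Let $\mu_\xi$ be the componentwise projection of $\zeta$ onto the span of the observed functionals. The information matrix $\mathbf C(\xi)$ is the Gram matrix of $\mu_\xi$. When it is nonsingular, the BLUE for $\xi$ is $\mathbf C(\xi)^{-1}\mu_\xi(y)$. The lost information $\mathbf C-\mathbf C(\xi)$ is the Gram matrix of the residual $\zeta-\mu_\xi$. Any other choice of weights gives a residual whose Gram matrix is at least as large in the Loewner order $\succeq$.

## 3. Results for every sample size

### 3.1. A projection theorem

Let $I$ be a bounded open interval, and let $a_1,\dots,a_r$ and $\sigma>0$ be smooth real functions on its closure. With $D=d/dt$, define
$$L_0v=v,\qquad L_j=(D+a_j)L_{j-1},\qquad L=L_r.\tag{3.1}$$
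A *pair functional* is a functional of the form
$$v\mapsto\alpha L_kv(t)+\beta L_{k+1}v(t),\qquad t\in I,\quad 0\le k\le q-1.$$

Let $\mathcal S_n(I)$ be the set of $S\in L^2(I)$ for which the distribution $L^*S$ is a sum of $n$ pair functionals. To allow sites to merge, we also use a larger set $\overline{\mathcal S}_n(I)$. It consists of those $S\in L^2(I)$ that are weak limits of sequences from $\mathcal S_n(J)$ on every open interval $J$ with closure in $I$. Finally, define the closed convex cone
$$\mathcal C(I)=\{\varphi\in L^2(I):L^*\varphi\ge0\}.$$

**Theorem 3.1.** *Let $S\in\overline{\mathcal S}_n(I)$, and let $\varphi$ be its projection onto $\mathcal C(I)$ in $L^2(I,\sigma^2dt)$. Then the positive measure $L^*\varphi$ is supported on at most $n$ points of $I$.*

As for any projection onto a closed convex set,
$$\|g-\varphi\|^2\le\|g-S\|^2-\|S-\varphi\|^2\qquad\text{for all }g\in\mathcal C(I).\tag{3.2}$$
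Thus one replacement of derivatives by values improves the approximation of all nonnegative densities at once.

The proof combines two familiar tools. One is the counting of zeros of Birkhoff splines; see Lorentz, Jetter and Riemenschneider (1983). The other is the characterization of shape-restricted least squares fits by integrated residuals, as in Groeneboom, Jongbloed and Wellner (2001).

### 3.2. Optimal designs for Markov errors

Suppose that the errors satisfy (2.2) with $L$ of the form (3.1). In this subsection the *boundary data* $y^{(j)}(A)$ and $y^{(j)}(B)$, $j\le q$, are always observed. A *paired observation* $(t,k)$, with $A<t<B$ and $k\le q-1$, reveals both $L_ky(t)$ and $L_{k+1}y(t)$.

**Theorem 3.2.** *In this setting, let $f\in C^{2r}$ and $z(t)=\rho(t)\mathbf a$ with $\rho\ge0$ and $\mathbf a\in\mathbb R^m$. Let $n\ge1$.*

*(a) For every design $\xi$ with $n$ paired observations, there is a design $\tilde\xi$ with $n$ interior values and no other interior data such that $\mathbf C(\tilde\xi)\succeq\mathbf C(\xi)$.*

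*(b) Among the designs with $n$ paired observations there is a Loewner-optimal one. If $z\not\equiv0$, every optimal design has $n$ distinct sites and $k_1=\dots=k_n=0$, and its BLUE gives weight zero to all interior derivatives.*

For $m=1$, the hypothesis says only that $z$ does not change sign. Every interior observation (1.2) is determined by one paired observation in two cases:

- for integrated Brownian motion of any order, where $L_k=D^k$;
- for $q=1$, which includes the Matérn $3/2$ kernel and every CAR(2) process with real roots.

In these cases the best $n$ interior observations of the form (1.2) are $n$ values.

### 3.3. Quadrature formulas

Let $\widetilde W_p^r$ be the class of $1$-periodic functions with $v^{(r-1)}$ absolutely continuous and $\|v^{(r)}\|_p\le1$. Among formulas for $\int_0^1v$ that use $n$ values, the rectangle rule $n^{-1}\sum_{i=1}^nv(i/n)$ has the least worst-case error on this class. This is a theorem of Motornyi, Ligun and Zhensykbaev; see Zhensykbaev (1981). It extends to arbitrary Birkhoff information.

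**Corollary 3.1.** *Let $r\ge2$ and $1\le p\le\infty$. The rectangle rule has the least worst-case error on $\widetilde W_p^r$ among all formulas*
$$\sum_{i=1}^n\big(\alpha_iv^{(k_i)}(t_i)+\beta_iv^{(k_i+1)}(t_i)\big),\qquad0\le k_i\le r-2.$$

## 4. General kernels and several parameters

### 4.1. The cost of a derivative observation

We now drop the Markov assumption and count all observations, including those at the endpoints.

Let $\Phi$ be a criterion on the nonnegative definite matrices, with $+\infty$ allowed, that is nonincreasing in the Loewner order. Assume that $\Phi$ is continuously differentiable near $\mathbf C$ and that $-\nabla\Phi(\mathbf C)$ is positive definite. The $D$- and $A$-criteria qualify. Put
$$\Psi(\xi)=\Phi(\mathbf C(\xi))-\Phi(\mathbf C),\qquad\Psi_N^*=\inf\{\Psi(\xi):\xi\text{ has }N\text{ observations}\}.$$
Let $d(\xi)$ be the number of derivative observations in $\xi$. Let $d_\Lambda(\xi)$ be the number of those farther than $\Lambda/N$ from both endpoints.

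**Theorem 4.1.** *Assume (A1), (A2) and $z(t)\ne0$ for all $t\in[A,B]$. There are $c>0$ and an integer $\Lambda$ such that the following hold for all $N\ge\Lambda$.*

*(a) We have $cN^{-2q-2}\le\Psi_N^*\le c^{-1}N^{-2q-2}$ and $0\le\Psi^*_{N-1}-\Psi_N^*\le c^{-1}N^{-2q-3}$.*

*(b) Every design $\xi$ with $N$ observations satisfies*
$$\Psi(\xi)-\Psi_N^*\ge cN^{-2q-3}\max\{d_\Lambda(\xi),\,d(\xi)-\Lambda\}.\tag{4.1}$$

In particular, an optimal design has at most $\Lambda$ derivative observations, all within $\Lambda/N$ of the endpoints. By (a), discarding $k\le N/2$ observations costs only $O(kN^{-2q-3})$. Hence the order in (4.1) is sharp, and each derivative observation away from the endpoints wastes a fixed fraction of an observation.

Let $\Psi_N^0$ be the infimum of $\Psi$ over designs with $N$ values. The next result says that access to all derivatives is worth at most a bounded number of extra values.

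**Corollary 4.1.** *Under the assumptions of Theorem 4.1, $\Psi^0_{N+q\Lambda}\le\Psi_N^*\le\Psi_N^0$ for large $N$. Consequently $\Psi_N^0/\Psi_N^*=1+O(1/N)$.*

### 4.2. Once differentiable errors

**Theorem 4.2.** *Let the assumptions of Theorem 4.1 hold with $q=1$, and let the vectors $z_{0,A},z_{1,A},z_{0,B},z_{1,B}$ be nonzero. For all sufficiently large $N$, optimal designs exist, and each consists of $y'(A)$, $y'(B)$ and values at $N-2$ distinct points.*

**Remark 4.1.** Theorem 4.1 uses an infimum because limits of designs need not be designs. For $q\ge3$, the observations $y(t)$, $y(t+h)$ and $y'(t+h/2+ah^2)$ yield the combination $y'''(t)/24-ay''(t)$ as $h\to0$.

**Remark 4.2.** The constants in this section come from a compactness argument and are not explicit. The results do not cover measurement noise, random fields, or Matérn parameters other than $q+1/2$.

## 5. Examples

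**Example 5.1.** For CAR($r$) errors and $f\in C^{2r}$ with an intercept, one component of $z$ is a nonzero constant. Theorem 4.1 therefore applies, whether the roots are real or complex. For $r=2$ we have $L=D^2+\beta_1D+\beta_0$ with $\beta_0,\beta_1>0$. The boundary weights of the intercept are $\beta_0\beta_1/\sigma^2$ and $\pm\beta_0/\sigma^2$, so Theorem 4.2 applies as well.

**Example 5.2.** Dette et al. (2016) consider integrated Brownian motion on $[1,2]$ with $f(t)=(1,t,t^2,1/t,1/t^2)^T$. Here $z=f^{(4)}$, $z_{0,B}=-f'''(2)$ and $z_{1,B}=f''(2)$. The first components of $z_{0,A}$ and $z_{1,A}$ are $12$ and $-6$. All assumptions of Theorem 4.2 hold.

**Example 5.3.** The sign condition in Theorem 3.2 cannot be dropped. Take integrated Brownian motion and $m=n=1$, and let $f''$ approach a step function in $L^2$. By (6.1) below, a derivative observation at the step makes the lost information tend to zero. A value provides only a continuous broken line with one knot, so its loss stays bounded away from zero.

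## 6. Appendix

### 6.1. Proof of Theorem 3.1

Let $Z(F)$ be the supremum of the integers $k$ for which $F$ has integrals of strictly alternating signs over $k+1$ successive disjoint compact subintervals. For piecewise continuous $F$, this is the number of sign changes. It is lower semicontinuous under weak convergence.

**Lemma 6.1.** *If $S\in\overline{\mathcal S}_n(I)$ and $\varphi\in\mathcal C(I)$, then $Z(S-\varphi)\le r+2n$.*

*Proof.* By lower semicontinuity we may work on a compact subinterval. We may also assume that $S\in\mathcal S_n$ has distinct sites and that $L^*\varphi$ is smooth and strictly positive. Put $F=S-\varphi$, and define between the sites
$$F^{[0]}=F,\qquad F^{[j]}=(D-a_{r-j+1})F^{[j-1]}.$$
Then $F^{[r]}=(-1)^{r+1}L^*\varphi$ has a constant sign. By Rolle's theorem, each $F^{[j]}$ has finitely many zeros. After adding a small element of $\ker L^*$, we may assume that no $F^{[j]}$ has a zero one-sided limit at a site or an endpoint.

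Let $V(t)\in\{0,\dots,r\}$ count the sign changes in $(F^{[0]}(t),\dots,F^{[r]}(t))$. Just before a zero of $F^{[j]}$, the entries $F^{[j]}$ and $F^{[j+1]}$ have opposite signs. Just after it, they have the same sign. As in the Budan–Fourier theorem, $V$ therefore does not increase between sites, and it drops by at least one at each zero of $F$.

Integration by parts shows that a term $L_kv(t)$ in $L^*S$ produces a jump in $F^{[q-k]}$ only. Hence at a site only two adjacent entries $F^{[j]},F^{[j+1]}$ can jump, and $j+1<r$.

If $j\ge1$, the entries $j-1$ and $j+2$ are unchanged. The number of sign changes among these four entries lies in $\{0,1,2,3\}$ and keeps its parity. So $V$ increases by at most two, and $F$ does not change sign.

If $j=0$, then $V$ increases by at most two. By parity, it increases by at most one when $F$ changes sign.

Summing over the interval gives $Z(F)\le r+2n$. $\square$

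Now let $L^*\Theta=1$ and $\eta>0$. Let $\varphi_\eta$ be the projection of $S-\eta\Theta$ onto $\mathcal C(I)$, and put
$$R=S-\eta\Theta-\varphi_\eta,\qquad\nu=L^*\varphi_\eta.$$
Lemma 6.1 gives $Z(R)\le r+2n$. The distribution $L^*S$ has finite support, and $L^*R\le-\eta$ elsewhere. Thus $R$ is piecewise continuous and vanishes on no interval.

Since $\sigma^2R$ is orthogonal to $\ker L^*$, we can write $\sigma^2R=-Lv$, where $v\in H^r$ and $v,\dots,v^{(q)}$ vanish at both ends. Varying $\varphi_\eta$ in a direction $\chi$ with $L^*\chi=\delta_t$ gives $v(t)\ge0$. If $L^*\chi$ is the restriction of $\nu$ to a compact set, both directions $\pm\chi$ are admissible. Hence $v=0$ on the support of $\nu$.

Take $k$ points of this support. Since $v\ge0$ and $v\in C^1$, the function $L_1v$ also vanishes at them. By Rolle's theorem, $L_1v$ has at least $2k+3$ distinct zeros, counting the endpoints. Inductively, $L_qv$ has at least $2k+q+2$ distinct zeros. Between any two of these, $Lv$ changes sign. Therefore $Z(R)\ge r+2k$, and $k\le n$.

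As $\eta\to0$, we have $\varphi_\eta\to\varphi$ in $L^2$. The bound on the size of the support passes to the distributional limit. $\square$

### 6.2. Proof of Theorem 3.2

Every continuous functional on $H^r$ has a unique representation
$$e(v)=\sum_{j\le q}b_jv^{(j)}(A)+\int_A^BM\,Lv.$$
Its variance is $b^T\Sigma b+\int\sigma^2M^2$, where $\Sigma$ is the covariance matrix of the initial vector. Its restriction to $C_c^\infty(A,B)$ is $L^*M$.

The boundary data span all functionals supported at the endpoints. Hence, for any $g$ with $L^*g=\rho$,
$$\mathbf C-\mathbf C(\xi)=\mathbf a\mathbf a^T\min_S\int_A^B\sigma^2(g-S)^2,\tag{6.1}$$
where $L^*S$ ranges over the span of the interior observations.

The minimizer $S$ belongs to $\mathcal S_n$, and $g\in\mathcal C$. By Theorem 3.1, the projection $\varphi$ of $S$ is available to a design with $n$ values. Inequality (3.2) proves (a).

The set of $\varphi\in\mathcal C$ for which $L^*\varphi$ has at most $n$ support points is weakly sequentially closed. The distance from $g$ to this set is therefore attained, which gives an optimal design.

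Let $z\not\equiv0$. For any optimal design, (3.2) forces $S=\varphi$, so its BLUE uses only values in the interior. Suppose that $L^*S$ had fewer than $n$ atoms. Then a value could be added at any site without gain, so $g-S$ would be orthogonal to every solution of $L^*\chi=\delta_t$, for every $t$. These solutions span a dense subspace, so $g=S$. This is impossible, because $\rho$ is a nonzero function and $L^*S$ is atomic. $\square$

### 6.3. Proof of Corollary 3.1

A formula $\mu$ with finite error is exact on constants. Its error is the least value of $\|M\|_{p'}$ over periodic $M$ with $(-1)^rM^{(r)}=1-\mu$, where $p'$ is the conjugate exponent. Fix such an $M$. Let $1<p<\infty$, $\lambda>1$ and $h(x)=|x|^{p'-1}\operatorname{sgn}x$.

Minimize
$$\int_0^1\big(|F|^{p'}/p'-h(\lambda M)F\big)$$
over the closed convex set of periodic $F\in L^{p'}$ for which $\nu=1-(-1)^rF^{(r)}$ is nonnegative. Let $F$ be the minimizer. Varying $F$ towards zero and using Hölder's inequality gives $\|F\|_{p'}\le\lambda\|M\|_{p'}$. Varying by constants shows that $h(\lambda M)-h(F)=v^{(r)}$ for a periodic $v$. Varying $\nu$ among probability measures shows that $v$ is minimal on the support of $\nu$.

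The function $v^{(r)}$ has the sign of $\lambda M-F$, and
$$(-1)^r(F-\lambda M)^{(r)}=\lambda\mu-(\nu+\lambda-1).$$
So $v^{(r)}$ vanishes on no interval. By Lemma 6.1, it has at most $2nP+O(1)$ sign changes over $P$ periods. If $\nu$ has $k$ support points, Rolle's theorem gives at least $2kP-O(1)$ sign changes. Hence $k\le n$.

Thus $\nu$ is a formula with at most $n$ values and error at most $\lambda\|M\|_{p'}$. Apply the theorem quoted in Section 3.3 and let $\lambda\to1$. Since $M$ is bounded, the cases $p=1$ and $p=\infty$ follow by taking limits in $p$. $\square$

### 6.4. Proof of Theorem 4.1

Replace $\zeta$ by $(-\nabla\Phi(\mathbf C))^{1/2}\zeta$. Then $\Psi(\xi)=\psi(G)$, where $G$ is the Gram matrix of $e=\zeta-\mu_\xi$. The function $\psi$ is nondecreasing and $C^1$ near zero, with $\psi(0)=0$, and $\nabla\psi(0)$ is the identity matrix. Since $G$ is bounded, monotonicity gives $\Psi(\xi)\ge c\operatorname{tr}G$.

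Write
$$e(v)=\sum_{j\le q}b_jv^{(j)}(A)+\int_A^BMv^{(r)}.$$
By (A1), $\operatorname{tr}G$ is comparable to $|b|^2+\|M\|_2^2$. Between sites, $(-1)^rM^{(r)}=z$. Testing this equation with a bump function gives $\int|M|^2\ge ch^{2r+1}$ on each gap of length $h$. By convexity, an interval $J$ containing $n$ observations satisfies
$$\int_J|M|^2\ge c|J|^{2r+1}(n+1)^{-2r}.\tag{6.2}$$

To *reset* a closed interval $J$ with $p$ pieces, give weight zero to its old observations and observe $y,\dots,y^{(q)}$ at $p+1$ equidistant points, including its ends. On each piece, replace $M$ by the solution of $(-1)^r\tilde M^{(r)}=z$ with zero initial data. This uses $r(p+1)$ observations and gives
$$\int_J|\tilde M|^2=O\big(|J|^{2r+1}p^{-2r}\big).$$
Resetting $[A,B]$, where we may also take $b=0$, gives $\Psi_N^*=O(N^{-2r})$. Together with (6.2), this proves the first assertion of (a).

The next lemma shows that local changes have an essentially local effect on the criterion.

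**Lemma 6.2.** *Let $\xi_N$ have $N$ observations and $\Psi(\xi_N)=O(N^{-2r})$. Change $M$ to $\tilde M=M+\Delta$ on a set $E$, with $\int_E|\tilde M|^2\to0$, and keep $b$. Suppose that the new functional is $\zeta$ minus a combination of the observations of a design $\tilde\xi_N$. Then*
$$\begin{aligned}\Psi(\tilde\xi_N)-\Psi(\xi_N)\le{}&(1+o(1))\int_E\sigma^2|\tilde M|^2-(1-o(1))\int_E\sigma^2|M|^2\\&+o(N^{-r})\|\Delta\|_1+O(\|\Delta\|_1^2).\end{aligned}\tag{6.3}$$

*Proof.* We first show that every fixed interval $J$ contains a value for large $N$. We may assume that some component of $z$ has a strict sign on $J$.

Divide each outer third of $J$ into $2N$ equal cells, and in each choose $N$ cells with no site in the interior. Let $v'$ consist of equal smooth bumps on these cells, with integrals $1/N$ on the left and $-1/N$ on the right, and let $v=0$ outside $J$. Then $v\ge0$, $v=1$ on the middle third, and $\|v\|_{H^r}=O(N^{r-1})$. All derivative observations annihilate $v$. If $J$ contained no value, we would have $\int zv=e(v)=O(1/N)$, a contradiction.

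The functions $s\mapsto N^r\langle e,\delta_s\rangle$ are bounded in $H^r$ and vanish wherever a value is observed. They therefore tend to zero uniformly, and $N^re\to0$ weakly.

By (A1), the covariance of $e$ with the functional $v\mapsto\int\Delta v^{(r)}$ is $\int(\sigma^2M+Qe)\Delta^T$, where
$$Qe(t)=\int_A^BK^{(r,r)}(t,s)M(s)\,ds+\sum_{j\le q}b_jK^{(r,j)}(t,A).$$
The operator $Q$ is compact into $C[A,B]$, so $\|Qe\|_\infty=o(N^{-r})$. Since $K^{(r,r)}$ is bounded, the Gram matrix changes by
$$\int_E\sigma^2(\tilde M\tilde M^T-MM^T)+o(N^{-r})\|\Delta\|_1+O(\|\Delta\|_1^2).$$
The properties of $\psi$ now give (6.3). $\square$

Call a sequence of designs $\xi_N$ *stable* if $\Psi(\xi_N)=O(N^{-2r})$ and exchanging a bounded number of observations can lower $\Psi$ only by $o(N^{-2r-1})$. Here $N$ may run along a subsequence.

Call $N^{2r+1}\int_E\sigma^2|M|^2$ the *energy* of $E$. Suppose that a stable sequence is modified on a set $E$ of length $O(1/N)$, by a bounded number of exchanges, and that the new energy is bounded. Then (6.3) and the Cauchy–Schwarz inequality give
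$$\text{old energy of }E\le\text{new energy of }E+o(1).\tag{6.4}$$

We will need a *supply* of spare observations. By (6.2), every fixed interval $J$ contains at least $cN$ observations of a stable sequence. Some subinterval of length $O(1/N)$ therefore contains at least $4r$ of them. Resetting it with one piece frees $2r$ observations, and its new energy is bounded.

Apply this to designs within $N^{-2r-2}$ of $\Psi_N^*$, which are stable, and use (6.3). This proves the second assertion of (a).

**Lemma 6.3.** *For a stable sequence, the energy and the number of observations in intervals of length $1/N$ are uniformly bounded.*

*Proof.* Consider any sequence of such intervals $E_N$. Along a subsequence, they avoid a fixed interval $J$. Reset $E_N$ with one piece, using the supply from $J$. Then (6.4) bounds its energy.

Suppose that the number of observations in $E_N$ tends to infinity. Resetting $E_N$ then frees arbitrarily many observations at bounded new energy. For each fixed $\ell\ge1$, some subinterval of $J$ of length $\ell/N$ contains $O(\ell)$ observations. By (6.2), its energy is at least $c\ell$. A reset with enough pieces lowers this energy to at most one. For large $\ell$, the two resets together contradict (6.4). $\square$

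We now rescale a stable sequence by $x=N(t-t_N)$, in one of two situations.

- **Interior case:** $N\operatorname{dist}(t_N,\{A,B\})\to\infty$. Put $\Omega=\mathbb R$.
- **Boundary case:** $t_N=A$, and at least $r$ rescaled observations tend to $0$. Put $\Omega=(0,\infty)$.

By Lemma 6.3, we can pass to a subsequence along which $t_N\to t_*$ and the rescaled observations converge locally, each with a fixed order.

**Lemma 6.4.** *Each limit site in $\Omega$ is the limit of exactly one observation, and that observation is a value. In the boundary case, exactly $r$ observations tend to $0$.*

*Proof. Step 1: the limit.* Rotate $\mathbb R^m$ so that $z(t_*)=(z_*,0,\dots,0)$ with $z_*>0$, and put
$$g(x)=\big(z_*(-x)^r/r!,0,\dots,0\big).$$
Choose $g_N$ with $(-1)^rg_N^{(r)}(x)=z(t_N+x/N)$ and $g_N\to g$ locally in $C^r$.

By Lemma 6.3, along a subsequence the functions $N^rM(t_N+x/N)$ converge weakly in $L^2$ on bounded intervals. Denote the limit by $g-S$. Away from the limit sites, these functions differ from $g_N$ by polynomials of degree at most $q$, so the convergence holds there in $C^q$.

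Consider intervals $I=(x_-,x_+)$ whose ends are not limit sites, except that $x_-=0$ in the boundary case. Let $n(I)$ be the number of observations with limits in the closure of $I$, reduced by $r$ in the boundary case. Then the first component $S_1$ belongs to $\overline{\mathcal S}_{n(I)}(I)$, with $L=D^r$.

*Step 2: comparison.* Let $T$ be an $\mathbb R^m$-valued spline of degree $q$ on $I$ with at most $n(I)$ simple knots. We claim that
$$\int_I|g-S|^2\le\int_I|g-T|^2+C_0,\tag{6.5}$$
with $C_0$ independent of $I$ and $T$. Indeed, replace the observations in $I$ by values at the knots of $T$, and use $g_N-T$ as the rescaled kernel there. Take the $2r$ observations needed at the ends from the supply in a fixed interval away from $t_*$. Then (6.4) and weak lower semicontinuity give (6.5).

Suppose in addition that $n(I)\ge r$ and that $T$ and $S$ have equal derivatives of orders $0,\dots,q$ at both ends, or only at $x_+$ in the boundary case. Then
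$$\int_I|g-S|^2\le\int_I|g-T|^2.\tag{6.6}$$
To see this, add knots of weight zero if necessary, so that $T$ has at least $r$ knots. Splines with these knots interpolate arbitrary data of orders $0,\dots,q$ at both ends. An $o(1)$ correction therefore makes $g_N-T$ match the old kernel at the required ends, and no supply is needed. In the boundary case, the $r$ reserved observations become $y(A),\dots,y^{(q)}(A)$. Now (6.4) gives (6.6).

*Step 3: projections.* By Lemma 6.3, there are $\delta>0$ and intervals $I_j\uparrow\Omega$ whose moving ends stay at distance at least $\delta$ from the limit sites. Let $\varphi_j$ be the unweighted projection of $S_1$ onto $\mathcal C(I_j)$, and put
$$T_j=(\varphi_j,0,\dots,0),\qquad R_j=(S-T_j)\mathbf 1_{I_j}.$$
By Theorem 3.1, $T_j$ is a spline with at most $n(I_j)$ simple knots. By (3.2),
$$\int_{I_j}|g-T_j|^2\le\int_{I_j}|g-S|^2-\|R_j\|^2.\tag{6.7}$$
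Hence $\|R_j\|^2\le C_0$ by (6.5).

For $i<j$, the restriction of $\varphi_j$ belongs to $\mathcal C(I_i)$. Applying (3.2) again gives
$$\|R_j-R_i\|^2\le\|R_j\|^2-\|R_i\|^2.$$
So $\|R_j\|$ is nondecreasing and $R_j$ converges in $L^2(\Omega)$. In particular, the norm of $R_j$ within distance $\delta$ of a moving end tends to zero.

*Step 4: matching the ends.* On such an end interval, $S$ is a polynomial. Each component of $R_j^{(r)}$ is therefore a measure of one sign there. Testing with a fixed bump shows that its mass on the middle half tends to zero. Consequently, the one-sided derivatives of $R_j$ of orders $0,\dots,q$ at the midpoint tend to zero. Shorten $I_j$ by $\delta/2$ at each moving end. This does not change $n(I_j)$.

The functions $g-T_j=g-S+R_j$ are uniformly bounded in $L^2$ on unit intervals. On a knot-free interval of length $\ell$, their squared norm is at least $c\ell^{2r+1}$. Hence every interval of some fixed length in $I_j$ contains a knot of $T_j$.

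Within a bounded distance of each moving end we can thus choose $r$ knots $\tau$ that are at least one unit apart. Add multiples of $(x-\tau)_+^q$ at the right end and of $(\tau-x)_+^q$ at a moving left end. With coefficients tending to zero, this makes $T_j$ match $S$ at these ends and changes $\int|g-T_j|^2$ by $o(1)$. The pieces removed in the shortening contribute $o(1)$ to the difference of the two integrals in (6.7).

Now (6.6) and (6.7) give $\|R_j\|^2=o(1)$. By monotonicity, all $R_j$ vanish. Therefore $S=(S_1,0,\dots,0)$, and $\nu=(-1)^rS_1^{(r)}$ is a positive measure on the limit sites in $\Omega$, with infinitely many atoms.

*Step 5: counting.* Each atom of $\nu$ is the limit of at least one value. Indeed, take a test function that equals one near the atom and vanishes near the other limit sites. For large $N$, all derivative observations annihilate it.

If the lemma were false, some $I$ would contain at least $r$ atoms but fewer than $n(I)$. Fix $r$ of them, $\tau_1,\dots,\tau_r$. For any other $\tau\in I$, we may add to $S_1$ any multiple of the B-spline with knots $\tau_1,\dots,\tau_r,\tau$ and apply (6.6). So $g_1-S_1$ is orthogonal to all these B-splines.

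Equivalently, the divided difference of an $r$-fold primitive of $g_1-S_1$ at $\tau_1,\dots,\tau_r,\tau$ vanishes for every $\tau$. This primitive is then a polynomial of degree less than $r$, and $g_1=S_1$ on $I$. That contradicts $z_*>0$. $\square$

*Proof of (b).* Choose $C_1$ such that $\Psi_N^*\le(C_1-1)N^{-2r}$ for large $N$. A design with $\Psi(\xi)>C_1N^{-2r}$ satisfies (4.1) for any $c\le1$, because $d(\xi)\le N$.

We claim that some integer $\Lambda$ has the following property. Suppose that $N\ge\Lambda$, that $\Psi(\xi)\le C_1N^{-2r}$, and that
$$\kappa(\xi):=\max\{d_\Lambda(\xi),d(\xi)-\Lambda\}>0.$$
Then exchanging at most $\Lambda$ observations lowers $\Psi$ by at least $\Lambda^{-1}N^{-2r-1}$.

Otherwise, counterexamples for $\Lambda=1,2,\dots$ would form a stable sequence. By the interior case of Lemma 6.4, its derivative observations lie within $O(1/N)$ of the endpoints. By Lemma 6.3, their number is bounded. So $\kappa=0$ for large $\Lambda$, a contradiction.

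Each such exchange lowers $\kappa$ by at most $\Lambda$, so it can be repeated at least $\kappa(\xi)/\Lambda$ times. This gives $\Psi(\xi)-\Psi_N^*\ge\Lambda^{-2}\kappa(\xi)N^{-2r-1}$, which is (4.1). $\square$

### 6.5. Proof of Corollary 4.1

By (4.1), every design sufficiently close to the infimum has at most $\Lambda$ derivative observations. Each of them is a mean-square limit of linear combinations of at most $q+1$ values. Hence $\Psi^0_{N+q\Lambda}\le\Psi_N^*$. The estimate of the ratio follows from Theorem 4.1(a). $\square$

### 6.6. Proof of Theorem 4.2

*Existence.* Fix a large $N$ and take a minimizing sequence of designs. We may assume that the orders are constant, the sites converge and the functionals $\mu_\xi$ converge weakly. At a site approached by one observation, the limit functional is a multiple of the limiting observation. Where two or more observations merge, it is a combination of the value and the first derivative. The limit is thus available to a design with $N$ observations. By weak lower semicontinuity of Gram matrices, this design is optimal.

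*The cluster at $A$.* Any sequence of optimal designs is stable. Pass to a subsequence along which the sites, rescaled at $A$, converge. The *cluster* consists of the observations that tend to $0$.

Let $\chi$ be smooth and compactly supported, equal to one near $0$ and zero near all other limit sites. Put
$$v_0(t)=\chi(N(t-A)),\qquad v_1(t)=(t-A)v_0(t).$$
Since $\|e\|=O(N^{-2})$ and $\|v_i\|_{H^2}=O(N^{3/2})$, we have
$$\mu_\xi(v_0)\to z_{0,A},\qquad\mu_\xi(v_1)\to z_{1,A}.$$
The first limit shows that the cluster contains a value. The two limits together show that it cannot consist only of values at a single site. Hence the boundary case of Lemma 6.4 applies, and the cluster has exactly two observations.

*The cluster contains $y'(A)$.* Suppose that it does not. Between sites $M''=z$. A value makes only $M'$ jump, and a derivative observation makes only $M$ jump.

From $M(t)=e((\cdot-t)_+)$, the initial data of $M$ at $A$, before any jump, are
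$$M=b_1-z_{1,A}=-z_{1,A}+o(1),\qquad M'=z_{0,A}-b_0=O(1).$$
Just to the right of the cluster, both $M$ and $M'$ are $o(1)$. This holds because the next gap has length at least $c/N$ and $\|M\|_2=O(N^{-2})$. There are two cases.

1. *The cluster consists of a value and $y'(A+h)$ with $h>0$.* Then $M'$ has a single jump and is bounded throughout the cluster. So $M=-z_{1,A}+o(1)$ on $(A,A+h)$, and $M=o(1)$ just after $A+h$. Move the derivative observation, with its weight, to $A$.
2. *The cluster consists of two values, the later one at $A+h$ with $h>0$.* Up to $o(1)$, the function $M$ equals $-z_{1,A}$ until the first site and then goes linearly to zero. Replace the two values by $y(A)$ and $y'(A)$, and continue $M$ from the right over $(A,A+h)$ as a solution of $M''=z$.

In both cases $b$ is unchanged and $M$ changes only on $E=[A,A+h]$. On this set,
$$\tilde M=o(1),\qquad\|\Delta\|_1=O(h),\qquad\int_E|M|^2\ge\big(|z_{1,A}|^2/3-o(1)\big)h.$$
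By (6.3), the criterion changes by at most $-ch+o(h)<0$. This contradicts optimality.

Reflecting the interval gives the same conclusion at $B$.

Finally, suppose that for infinitely many $N$ an optimal design had a further derivative observation or a repeated value. Rescale at its site if $N$ times its distance from the endpoints is unbounded, and at the nearer endpoint otherwise. Along a subsequence this contradicts Lemma 6.4 or the description of the cluster. $\square$
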